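\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\gmic}{\texttt{gmic}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title[Extreme functions with many slopes by tilting]{A tilting construction
  of extreme functions with any number of slopes for the Gomory--Johnson
  infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short, self-contained proof that the Gomory--Johnson infinite
  group problem has continuous piecewise linear extreme functions with exactly
  $k$ slopes for every $k\ge2$. To gain a slope, we cut the graph at a peak,
  tilt it, and close it with one steep segment.
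\end{abstract}

\maketitle
{\footnotesize\tableofcontents}

\section{Introduction and statement of results}

\subsection{The group problem and its extreme functions}
The infinite group problem of Gomory and Johnson \cite{GJ72} is a relaxation of
a simplex tableau row that remembers only the fractional part $f\in(0,1)$ of
the right-hand side. Its valid inequalities are thus formulas for cutting
planes that apply to any integer program. The problem, denoted by
$R_f(\R/\Z)$, has one nonnegative integer variable for each element of
$\R/\Z$, and only finitely many variables may be nonzero. Listing each element
with its multiplicity, we write a \emph{solution} as a finite list of real
numbers $(r_1,\dots,r_m)$ with
\[
  r_1+\dots+r_m\equiv f \pmod 1 .
\]
A $1$-periodic function $\pi\colon\R\to\R_+$ is \emph{valid} for $f$ if
\[
  \pi(r_1)+\dots+\pi(r_m)\ge 1
\]
for all solutions. The solutions that give equality are \emph{tight}
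for~$\pi$. A valid function $\pi$ is \emph{extreme} if
$\pi=\alpha\pi^1+(1-\alpha)\pi^2$, with $\pi^1,\pi^2$ valid and $0<\alpha<1$,
forces $\pi^1=\pi^2=\pi$. It is a \emph{facet} if no other valid function is
tight at all the tight solutions of~$\pi$. Facets are extreme, because a
solution that is tight for $\pi$ is tight for both $\pi^1$ and~$\pi^2$. See
\cite{BHK} for background.

\subsection{Earlier work on the number of slopes}
A \emph{$k$-slope function} is a continuous piecewise linear function whose
derivative takes exactly $k$ values. The Gomory mixed integer cut, \gmic, is an
extreme $2$-slope function. Extreme functions with $3$ slopes were given by
Gomory and Johnson \cite{GJ03}, with $4$ by Chen \cite{Chen}, and with $5$ by
Hildebrand (reported in \cite{BHK}). K\"oppe and Zhou \cite[Theorem~1.1]{KZ}
proved by computer-based search that they exist for
\[
  k=2,3,4,5,6,7,8,10,12,14,16,18,20,22,24,26,28 .
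\]

Basu, Conforti, Di Summa and Paat \cite[Theorem~1.3]{BCDP} then constructed
$k$-slope facets for all $k\ge2$ and all~$f$. Theirs is the simplest earlier
proof that we know. Starting from \gmic, they insert ever smaller zigzags next
to $0$ and $f$, using a recursive formula on six intervals. They verify
subadditivity by induction and a case analysis. The facet property requires a
further induction through all the scales, and the Interval Lemma is applied to
five kinds of intervals.

\subsection{The tilting strategy; outline of the paper}
Like \cite{BCDP}, we start from \gmic\ and add one slope at a time. Our step is
different, however, and its analysis never looks at the individual pieces of
the previous function. We keep a little more than two periods of that function,
add a linear term, and return to zero along a single segment. A linear term
does not affect additivity relations, so all the old relations survive at once.
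Up to scaling, they leave one degree of freedom, the amount of tilt, and a
single new relation removes it. No theorem on the group problem is assumed, and
the only functional equation needed is Cauchy's, on an interval with
endpoint~$0$.

The operation has precedents. Ar\'aoz, Evans, Gomory and Johnson \cite{AEGJ}
studied maps between the facets of finite cyclic group and knapsack polyhedra,
among them the \emph{tilting} of a knapsack facet into a group facet. Our step
is a continuous analogue of that idea. K\"oppe and Wang
\cite[Theorem~2.1]{KW} combine several periods of a Gomory--Johnson function
with a linear term to obtain dual-feasible functions, and prove extremality in
a $2$-slope case. The projected sequential merge of Dey and Richard \cite{DR}
is a related operation on facets. The contribution here is to choose the period
and the tilt so that exactly one slope is gained and the step can be repeated
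indefinitely.

Section~\ref{sec:rigid} sets up the induction hypothesis, and
section~\ref{sec:tilt} carries out the step. Two standard lemmas are proved in
Appendix~\ref{sec:standard}.

\subsection{Summary of results}
We give a new proof of the following theorem, which contains
\cite[Theorem~1.1]{KZ}.

\begin{theorem}\label{thm:main}
  For every integer $k\ge2$ there is a $k$-slope function that is a facet,
  and hence extreme, for $R_f(\R/\Z)$ with some $f\in(0,1)$.
\end{theorem}

One more application of the same operation recovers
\cite[Theorem~1.3]{BCDP} in full.

\begin{theorem}\label{thm:anyf}
  In Theorem~\ref{thm:main}, the value $f\in(0,1)$ can be prescribed.
\end{theorem}

The short proof has a cost: the number of breakpoints of our functions grows
exponentially with $k$, whereas it grows linearly in \cite{BCDP}.

\section{Rigid functions}\label{sec:rigid}

\subsection{Additivity and rigidity}
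The \emph{additivity domain} of $\pi\colon\R\to\R$ is
\[
  E(\pi):=\{\,(x,y)\in\R^2:\pi(x)+\pi(y)=\pi(x+y)\,\}.
\]

\begin{definition}
  A function $\pi$ with a given period $P$ is \emph{rigid} if every bounded
  $P$-periodic function $\theta\colon\R\to\R$ with $E(\pi)\subseteq E(\theta)$
  is a scalar multiple of~$\pi$. A $1$-periodic function $\pi$ is
  \emph{admissible} for $f$ if it is valid for $f$, rigid, and
  \emph{symmetric}, the last meaning that $\pi(0)=0$ and $\pi(x)+\pi(f-x)=1$
  for all $x\in\R$.
\end{definition}

The next two lemmas are forms of the Facet Theorem and of the simplest case of
the Interval Lemma; see \cite{GJ03,BHK}. Their proofs appear in
Appendix~\ref{sec:standard}.

\begin{lemma}\label{lem:facet}
  Every admissible function is a facet.
\end{lemma}

\begin{lemma}\label{lem:cauchy}
  Let $I$ be the closed interval with endpoints $0$ and $d\neq0$. If $\theta$
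  is bounded on $I$ and $\theta(x)+\theta(y)=\theta(x+y)$ whenever
  $x,y,x+y\in I$, then $\theta(x)=\theta(d)\,x/d$ on~$I$.
\end{lemma}

\subsection{The initial function}

\begin{example}\label{ex:gmic}
  The \gmic\ function $\gamma(x)=2\operatorname{dist}(x,\Z)$ has $2$ slopes and
  is admissible for $f=\frac12$. Indeed, it is symmetric, and it is valid by
  the triangle inequality. Let $\theta$ be bounded and $1$-periodic with
  $E(\gamma)\subseteq E(\theta)$. Lemma~\ref{lem:cauchy} applies on
  $[0,\frac12]$ and on $[-\frac12,0]$, and $\theta(-\frac12)=\theta(\frac12)$.
  Hence $\theta=\theta(\frac12)\gamma$.
\end{example}

\section{Tilting}\label{sec:tilt}

\subsection{Construction of the tilted function}
Let $\psi$ be a $k$-slope function that is admissible for $f_0\in(0,1)$, and
let $-\sigma$ be its least slope. Since $\psi(f_0)=1$ and $\psi(1)=0$, we have
\begin{equation}\label{eq:sigma}
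  \sigma\ge\frac1{1-f_0}>1 .
\end{equation}
Given parameters $\delta>0$ and $\lambda\ge0$, put
\[
  L:=2+f_0,\qquad P:=L+\delta,\qquad H:=1+\lambda L,
\]
and let $\phi$ be the $P$-periodic function with
\begin{equation}\label{eq:phi}
  \phi(x)=
  \begin{cases}
    \psi(x)+\lambda x & \text{for } 0\le x\le L,\\
    -Hx/\delta & \text{for } -\delta\le x\le 0 .
  \end{cases}
\end{equation}
See Figure~\ref{fig:tilt}. As $\phi(-\delta)=H=\phi(L)$, this function is well
defined, continuous, piecewise linear and nonnegative. The \emph{tilted
function} and its right-hand side are
\[
  \pi(x):=\phi(Px)/H,\qquad f:=L/P .
\]
Clearly $\pi$ has as many slopes as $\phi$, and it is rigid if $\phi$ is.

The slopes of $\phi$ are the $k$ slopes of $\psi$, each increased by $\lambda$,
and the \emph{closing slope} $-H/\delta$. Since $H+\lambda\delta=1+\lambda P$,
\begin{equation}\label{eq:closing}
  -H/\delta\le\lambda-\sigma
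  \quad\Longleftrightarrow\quad
  \lambda P\ge\sigma\delta-1 ,
\end{equation}
with equality on one side exactly when there is equality on the other. So $\pi$
has $k+1$ slopes if $\lambda P>\sigma\delta-1$, and $k$ slopes if
$\lambda P=\sigma\delta-1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.7cm,y=1.7cm,font=\footnotesize]
  \draw[->] (0,0)--(3,0);
  \draw[->] (0,0)--(0,1.65);
  \draw[thick,blue] (0,0)--(.5,1)--(1,0)--(1.5,1)--(2,0)--(2.5,1);
  \draw[dotted] (2.5,0)--(2.5,1)--(0,1) node[left]{$1$};
  \foreach \p/\t in {0/0,1/1,2/2,2.5/L} \node[below] at (\p,0) {$\t$};
  \begin{scope}[shift={(3.7,0)}]
    \draw[->] (0,0)--(3,0);
    \draw[->] (0,0)--(0,1.65);
    \draw[thick,blue] (0,0)--(.5,1.091)--(1,.182)--(1.5,1.273)
                      --(2,.364)--(2.5,1.455);
    \draw[thick,red] (2.5,1.455)--(2.75,0);
    \draw[dashed] (0,0)--(2.5,.455);
    \draw[dotted] (2.5,0)--(2.5,1.455)--(0,1.455) node[left]{$H$};
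    \foreach \p/\t in {0/0,1/1,2/2,2.5/L,2.75/P}
      \node[below] at (\p,0) {$\t$};
  \end{scope}
\end{tikzpicture}
\caption{\textit{Left}, the $2$-slope function $\psi=\gamma$ on $[0,L]$.
  \textit{Right}, one period of the $3$-slope function $\phi$ for
  $\delta=\frac14$ and $\lambda=\frac2{11}$, with the linear term
  (\emph{dashed}) and the closing segment (\emph{red}).}
\label{fig:tilt}
\end{figure}

\subsection{Properties of the tilted function}

\begin{lemma}\label{lem:valid}
  If $\lambda P\ge\sigma\delta-1$ and $\lambda P\ge\psi(-P)$, then $\pi$ is
  symmetric and valid for~$f$.
\end{lemma}

\begin{proof}
  We have $\phi(0)=0$ and $\phi(x)+\phi(L-x)=H$. For $x\in[0,L]$ this follows
  from the symmetry of $\psi$, and for $x\in[-\delta,0]$ from
  $\phi(L-x)=\phi(-\delta-x)$. Thus $\pi$ is symmetric.

  For validity, let $r_1+\dots+r_m\equiv L\pmod P$. We show
  $\sum_j\phi(r_j)\ge H$ by induction on $m$. For $m=1$ this is $\phi(L)=H$.
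  Let $m\ge2$, and reduce each $r_j$ modulo $P$ into $[-\delta,L)$.

  Suppose that some term is negative, say $r_1<0$. By \eqref{eq:closing}, no
  slope of $\phi$ is less than $-H/\delta$, so
  \[
    \phi(r_1+r_2)\le\phi(r_2)+H|r_1|/\delta=\phi(r_2)+\phi(r_1).
  \]
  We merge $r_1$ and $r_2$ into one term and apply the induction hypothesis.

  Otherwise all $r_j$ lie in $[0,L]$, and their sum is $L+nP$ for an integer
  $n\ge0$. Appending $n$ copies of $-P$ gives a list with sum
  $L\equiv f_0\pmod1$. The validity of $\psi$ yields
  \begin{align*}
    \sum_j\phi(r_j)&=\sum_j\psi(r_j)+n\lambda P+\lambda L\\
    &\ge\sum_j\psi(r_j)+n\psi(-P)+\lambda L\;\ge\;1+\lambda L=H.\qedhere
  \end{align*}
\end{proof}

\begin{lemma}\label{lem:tilt}
  Let $\theta$ be bounded and $P$-periodic with $E(\phi)\subseteq E(\theta)$.
  Then there are $a,b\in\R$ such that $\bar\theta:=\theta-a\phi$ satisfies
  \[
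    \bar\theta(x)=bx \ \text{ on } [0,L],\qquad
    \bar\theta(x)=-bLx/\delta \ \text{ on } [-\delta,0].
  \]
\end{lemma}

\begin{proof}
  The linear term in \eqref{eq:phi} cancels from additivity relations within
  $[0,L]$. Therefore
  \begin{equation}\label{eq:inherit}
    (x,y)\in E(\psi),\quad x,y\ge0,\quad x+y\le L
    \quad\Longrightarrow\quad (x,y)\in E(\theta).
  \end{equation}
  Taking $y=1$ gives $\theta(x+1)=\theta(x)+\theta(1)$ for $0\le x\le L-1$.
  Hence $\theta(x)-\theta(1)x$ agrees on $[0,L]$ with a bounded $1$-periodic
  function~$\eta$. Every pair in $E(\psi)$ is congruent modulo $\Z^2$ to a pair
  in $[0,1)^2$, to which \eqref{eq:inherit} applies because $L>2$. Thus
  $E(\psi)\subseteq E(\eta)$, and the rigidity of $\psi$ gives $\eta=a\psi$ for
  some $a\in\R$. This proves the formula on $[0,L]$, with
  $b=\theta(1)-a\lambda$.

  On $[-\delta,0]$ the function $\phi$ is linear, so Lemma~\ref{lem:cauchy}
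  applies to $\bar\theta$ there. The second formula now follows from
  $\bar\theta(-\delta)=\bar\theta(L)=bL$.
\end{proof}

Note that $E(\phi)\subseteq E(\bar\theta)$. To prove that $\phi$ is rigid, it
is therefore enough to exhibit one pair in $E(\phi)$ that forces $b=0$.

\subsection{Result: Any number of slopes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:facet} and Example~\ref{ex:gmic}, it suffices to turn an
  admissible $k$-slope function $\psi$ into an admissible $(k+1)$-slope
  function. Choose
  \[
    \delta=\frac1{2\sigma},\qquad \lambda=\frac{\psi(-P)}{P}.
  \]
  Then $\lambda P\ge0>\sigma\delta-1$. So $\pi$ has $k+1$ slopes, and it is
  symmetric and valid by Lemma~\ref{lem:valid}. By \eqref{eq:sigma} we have
  $2<P<3$, whence
  \[
    \phi(3)=\phi(3-P)=\psi(-P)+\lambda(3-P)=3\lambda=\phi(1)+\phi(2).
  \]
  Thus $(1,2)\in E(\phi)$. For the function $\bar\theta$ of
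  Lemma~\ref{lem:tilt}, this relation reads $b(3-P)=b+2b$. Hence $b=0$, and
  $\pi$ is rigid.
\end{proof}

\begin{example}
  The first step is the one in Figure~\ref{fig:tilt}. It gives
  $f=\frac{10}{11}$ and the function that interpolates the values
  \[
    \bigl(16\,\pi(\tfrac i{11})\bigr)_{i=0}^{11}
    =(0,6,12,7,2,8,14,9,4,10,16,0).
  \]
  The three slopes appear as the differences $6$, $-5$ and $-16$. The relation
  that fixes the tilt is $\pi(\frac4{11})+\pi(\frac8{11})=\pi(\frac1{11})$.
\end{example}

\subsection{Result: Any right-hand side}
With a long closing segment, the same construction changes $f$ and keeps the
number of slopes.

\begin{proof}[Proof of Theorem~\ref{thm:anyf}]
  If $\pi$ is admissible for $f$, then $x\mapsto\pi(-x)$ is admissible for
  $1-f$. So, as in \cite{BCDP}, we may assume $f\le\frac12$. Take an admissible
  $k$-slope function $\psi$ from the preceding proof, and choose
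  \[
    \delta=\frac{L(1-f)}f,\qquad \lambda=\frac{\sigma\delta-1}{P}.
  \]
  Then $L/P=f$. Since $\delta\ge L>2$ and $\sigma>1$, we have
  $\lambda P>1\ge\psi(-P)$. Thus $\pi$ has $k$ slopes, and it is symmetric and
  valid by Lemma~\ref{lem:valid}.

  Equality holds in \eqref{eq:closing}, so $\phi$ has slope $-H/\delta$ on some
  interval $[x-t,x]\subseteq[0,L]$ with $0<t\le\delta$. This means that
  $(x,-t)\in E(\phi)$. For the function $\bar\theta$ of Lemma~\ref{lem:tilt} we
  get $b(x-t)=bx+bLt/\delta$, so $b=0$. Hence $\pi$ is admissible for $f$, and
  it is a facet by Lemma~\ref{lem:facet}.
\end{proof}

\appendix
\section{Proofs of the lemmas in section~\ref{sec:rigid}}\label{sec:standard}

\begin{proof}[Proof of Lemma~\ref{lem:facet}]
  Let $\pi$ be admissible for $f$, and let $\theta$ be a valid function that is
  tight at every tight solution of~$\pi$. The solutions $(f)$ and $(x,f-x)$ are
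  tight for $\pi$, so $\theta(f)=1$ and $\theta(x)+\theta(f-x)=1$. In
  particular, $0\le\theta\le1$.\footnote{In \cite{BCDP}, valid functions are
  not required to be periodic. This makes no difference: the tight solutions
  $(x,f-x)$ and $(x+1,f-x)$ force $\theta(x+1)=\theta(x)$.} If
  $(x,y)\in E(\pi)$, then $(x,y,f-x-y)$ is tight as well, and so
  \[
    \theta(x)+\theta(y)=1-\theta(f-x-y)=\theta(x+y).
  \]
  By rigidity, $\theta$ is a multiple of $\pi$. Evaluating at $f$ gives
  $\theta=\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
  After subtracting a linear function, we may assume $\theta(d)=0$. Let
  $M=\sup_I|\theta|$. For $x$ between $0$ and $d/2$ we have
  $\theta(x)=\frac12\theta(2x)$ and $\theta(d-x)=-\theta(x)$. Hence
  $|\theta|\le M/2$ on all of $I$, and so $M=0$.
\end{proof}

\end{document}
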